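# A Short Proof of the Laws of Large Numbers for Random Linear Programs with Negatively Associated Rows and Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fakoor and Zare compared the optimum value of a random linear program with that of the program formed from the expected coefficients. They assume that the rows and columns are negatively associated, that the errors have uniformly bounded $p$th moments, and that the two dimensions are comparable. They also assume that the expected program has a bounded value and evenly spread primal and dual solutions. They show that the difference of the two values tends to zero in probability if $p>2$, and almost surely if $p>6$. We give a short, self-contained proof of both laws that needs no moment inequality for sums. Under the same assumptions it gives the strong law for $p>4$, and for $p>2$ when all the programs are cut from one infinite array. An example shows that the weak law can fail at $p=2$ and the general strong law at $p=4$.

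**Keywords:** Random linear programs; Negative association; Laws of large numbers; Truncation

## 1. Introduction

The coefficients of a large linear program are seldom known exactly, and one would like their errors to average out in the optimum value. Prékopa [7] proved weak and strong laws of this kind for independent coefficients. Fakoor and Zare [4] extended them to the following type of dependence, which goes back to Alam and Saxena [2] and Joag-Dev and Proschan [6].

**Definition.** Random variables $Z_1,\dots,Z_r$ are *negatively associated* (NA) if
$$\operatorname{Cov}\{g(Z_i,\ i\in I),\ h(Z_j,\ j\in J)\}\le 0$$
for all disjoint index sets $I,J$ and all coordinatewise nondecreasing $g,h$ for which the covariance exists.

Let $A=(a_{ik})$ be a random $m\times n$ matrix with mean $A^{(0)}=(a^{(0)}_{ik})$, and let $\mathbf 1$ denote a vector of ones. We compare
$$\mu=\sup\{\mathbf 1^Tz:\ Az\le\mathbf 1,\ z\ge0\} \tag{1}$$
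with
$$\mu^{(0)}=\sup\{\mathbf 1^Tz:\ A^{(0)}z\le\mathbf 1,\ z\ge0\}. \tag{2}$$
A program with positive right-hand sides $b_i$ and positive objective coefficients $c_k$ takes this form when $a_{ik}$ is replaced by $a_{ik}/(b_ic_k)$. As in [4], the hypotheses refer to this normalized form.

The proof in [4] rests on two outside results. One is Prékopa's two-sided inequality for $1/\mu-1/\mu^{(0)}$. The other is Shao's Rosenthal-type maximal inequality [8], which comes from a comparison theorem between NA and independent variables. The proof below needs neither. It bounds $\mu$ directly by rescaling the solutions of (2) and its dual, and it takes a single tail estimate straight from the definition of NA. Beyond this it uses only Markov's inequality and the Borel–Cantelli lemma.

The ingredients are classical, and the contribution here is to combine them into a short, complete argument. Testing the random program with the optimal pair of the expected program is Prékopa's idea, as presented in [4]. Truncating before taking exponential moments is the method of Fuk and Nagaev [5]. Stronger NA tail bounds of this type, derived through the comparison theorem, are in [8] and [10]. The product inequality in the proof of Lemma 1 is from [6]. Further laws of large numbers for random programs are given by Tanikawa [9], of whose paper we have seen only the abstract. The papers [1] and [3] treat a different model, with centered coefficients.

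Section 1.1 contains the only lemma. Section 2 proves the two laws and gives the example.

### 1.1. Preliminaries

It is immediate from the definition that an NA family remains NA when its members are multiplied by nonnegative constants. The same holds when all signs are reversed, since $-g(-\,\cdot)$ is nondecreasing whenever $g$ is.

**Lemma 1.** If $Z_1,\dots,Z_r$ are NA with mean zero and finite variances, then for every real $s$,
$$P\Big(\sum_j Z_j>s,\ \max_j Z_j\le1\Big)\le\exp\Big(\sum_jEZ_j^2-s\Big).$$

**Proof of Lemma 1.** The function $f(u)=e^{\min(u,1)}$ is positive, bounded and nondecreasing, and $f(u)\le1+u+u^2$. Indeed, for $u\le 1$ the Taylor remainder $u^2\int_0^1(1-v)e^{uv}\,dv$ is at most $(e-2)u^2$, while for $u>1$ we have $f(u)=e<3$. Using the definition of NA to split off one factor at a time, we get
$$E\prod_jf(Z_j)\le\prod_jEf(Z_j)\le\prod_j(1+EZ_j^2)\le\exp\Big(\sum_jEZ_j^2\Big).$$
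On the event in question $\prod_jf(Z_j)>e^s$, so Markov's inequality gives the result. ∎

## 2. Results

Write $\xi_{ik}=a_{ik}-a_{ik}^{(0)}$. The pair $(m,n)$ tends to infinity through an infinite set $\mathcal I$ on which
$$0<\alpha\le m/n\le\beta<\infty. \tag{3}$$
For example, $\mathcal I$ may consist of all such pairs with $m\ge m_0$ and $n\ge n_0$. The matrices are defined on one probability space. Unless stated otherwise, no relation is assumed between matrices of different sizes.

**Theorem 1.** Suppose there are constants $p>2$ and $\delta,K,L_1,L_2>0$ such that, for every $(m,n)\in\mathcal I$:

(i) $\mu^{(0)}\le\delta$;

(ii) each row and each column of $(\xi_{ik})$ is NA, and $E|\xi_{ik}|^p\le K$ for all $i,k$;

(iii) problem (2) and its dual have an optimal pair, that is, deterministic vectors $x,y\ge0$ with
$$A^{(0)}x\le\mathbf 1,\qquad y^TA^{(0)}\ge\mathbf 1^T,\qquad \mathbf 1^Tx=\mathbf 1^Ty=\mu^{(0)},$$
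such that $x_k\le L_1\mu^{(0)}/n$ and $y_i\le L_2\mu^{(0)}/m$ for all $i,k$.

Then $\mu-\mu^{(0)}\to0$ in probability.

These are the hypotheses of [4, Theorem 1], except that we do not assume $\mu$ to be finite.

**Proof of Theorem 1.** Put $N=m+n$. By (3), (i) and (iii), all coordinates of $x$ and $y$ lie in $[0,L/N]$, where $L=\delta\max\{L_1(1+\beta),\,L_2(1+1/\alpha)\}$. Fix $\varepsilon\in(0,1)$ and $\theta\in[\frac12,1)$ with $p\theta>2$. Let $B_{m,n}$ be the event that some $|\xi_{ik}|$ exceeds $N^\theta$. Let $F_{m,n}$ be the event that at least one of the $N$ sums
$$\sum_{k=1}^n x_k\xi_{ik}\quad(1\le i\le m),\qquad -\sum_{i=1}^m y_i\xi_{ik}\quad(1\le k\le n) \tag{4}$$
exceeds $\varepsilon$.

Outside $F_{m,n}$ we have $Ax\le(1+\varepsilon)\mathbf 1$ and $y^TA\ge(1-\varepsilon)\mathbf 1^T$. Hence $x/(1+\varepsilon)$ is feasible for (1), and every $z$ feasible for (1) satisfies $(1-\varepsilon)\mathbf 1^Tz\le y^TAz\le y^T\mathbf 1=\mu^{(0)}$. Thus, outside $F_{m,n}$,
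$$\frac{\mu^{(0)}}{1+\varepsilon}\le\mu\le\frac{\mu^{(0)}}{1-\varepsilon},\qquad\text{and so}\qquad|\mu-\mu^{(0)}|\le\frac{\delta\varepsilon}{1-\varepsilon}. \tag{5}$$

Now multiply the terms of any one sum in (4) by $N^{1-\theta}/L$. This gives at most $N$ centered NA variables, each bounded in absolute value by the corresponding $|\xi_{ik}|/N^\theta$. They are at most $1$ outside $B_{m,n}$, and their variances add up to at most $N^{1-2\theta}K^{2/p}\le K^{2/p}$. Applying Lemma 1 to each of the $N$ sums, and Markov's inequality to each of the $mn\le N^2$ entries, we obtain
$$P(F_{m,n}\setminus B_{m,n})\le N\exp\big(K^{2/p}-\varepsilon N^{1-\theta}/L\big),\qquad P(B_{m,n})\le KN^{2-p\theta}. \tag{6}$$
Both bounds tend to zero, so $P(F_{m,n})\to0$. Since $\varepsilon$ is arbitrary, (5) proves the theorem. ∎

Case (a) of the next theorem contains [4, Theorem 2], which requires $p>6$.

**Theorem 2.** Assume the hypotheses of Theorem 1 and one of the following:

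(a) $p>4$;

(b) the matrices $A$ are the upper left corners of a single infinite array.

Then $\mu-\mu^{(0)}\to0$ almost surely.

**Proof of Theorem 2.** Fewer than $N$ pairs satisfy $m+n=N$, so the first bound in (6) is summable over $\mathcal I$. By the Borel–Cantelli lemma, almost surely only finitely many of the events $F_{m,n}\setminus B_{m,n}$ occur. It suffices to show the same for the events $B_{m,n}$, because (5) with $\varepsilon=\frac12,\frac13,\dots$ then gives the conclusion.

In case (a), choose $\theta$ with $p\theta>4$. Then $\sum_{\mathcal I}P(B_{m,n})\le K\sum_NN^{3-p\theta}<\infty$, and the Borel–Cantelli lemma applies.

In case (b),
$$\sum_{i,k\ge1}P\big(|\xi_{ik}|>(i+k)^\theta\big)\le K\sum_NN^{1-p\theta}<\infty.$$
So almost surely $|\xi_{ik}|\le(i+k)^\theta$ for all but finitely many entries. The exceptional entries are also bounded by $N^\theta$ once $N$ is large, and from then on $B_{m,n}$ does not occur. ∎

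The two laws are now proved. The following example shows that the exponents in Theorem 1 and Theorem 2(a) cannot be lowered.

**Example.** Let $p\ge2$, and let $\mathcal I$ consist of the pairs with $n\ge2$ and $2n\le m\le3n$. For $i\le n$, put $a_{ii}=2-n$ and $a_{ik}=2$ for $k\ne i$. For $i>n$, let $a_{ik}$ equal $2n$ with probability $n^{-p}$ and $0$ otherwise. Take all the random entries to be independent, including those in matrices of different sizes.

Condition (ii) holds with $K=4^p$. Put $x_k=1/n$ for all $k$, $y_i=1/n$ for $i\le n$, and $y_i=0$ for $i>n$. The random entries have mean $2n^{1-p}\le1$, so $x$ and $y$ are feasible for (2) and its dual, both with value $1$. Thus $\mu^{(0)}=1$, and (i) and (iii) hold with $\delta=L_1=1$ and $L_2=3$. Also $y^TA=\mathbf 1^T$, so $\mu\le1$ always.

Suppose that $a_{ik}=2n$ for some $i>n$ and some $k$. Constraints $i$ and $k$ then give $2nz_k\le1$ and $2\cdot\mathbf 1^Tz-nz_k\le1$, whence $\mu\le3/4$. There are at least $n^2$ random entries, so
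$$P(\mu\le3/4)\ge1-\exp(-n^{2-p})\ge\tfrac12n^{2-p}.$$
For $p=2$ the weak law therefore fails. For $p=4$ these probabilities have an infinite sum over $\mathcal I$, since each $n$ occurs in $n+1$ pairs. By the second Borel–Cantelli lemma, almost surely $\mu\le3/4$ infinitely often, and the strong law fails.

## References

1. Abdalla P., Vershynin R. and Zou G. Feasibility correction in linear programs. arXiv:2609.36192 (2026).
2. Alam K. and Saxena K.M.L. Positive dependence in multivariate distributions. *Commun. Statist. Theory Methods*, **10**: 1183-1196 (1981).
3. Bakhshi M., Ostrowski J. and Tikhomirov K. On the optimal objective value of random linear programs. arXiv:2401.17530 (2024).
4. Fakoor V. and Zare N. Laws of large numbers for random linear programs under dependence model. *J. Sci. Islam. Repub. Iran*, **19**(3): 261-264 (2008).
5. Fuk D.Kh. and Nagaev S.V. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*, **16**: 643-660 (1971).
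6. Joag-Dev K. and Proschan F. Negative association of random variables with applications. *Ann. Statist.*, **11**: 286-295 (1983).
7. Prékopa A. Laws of large numbers for random linear programs. *Math. Systems Theory*, **6**: 277-288 (1972).
8. Shao Q.M. A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.*, **13**: 343-356 (2000).
9. Tanikawa A. General conditions for laws of large numbers of random linear programs. *Proc. ISCIE Int. Symp. Stochastic Systems Theory and Its Applications*, **2008**: 225-230 (2008).
10. Zhang W. Some deviation inequalities for sums of negatively associated random variables. arXiv:2005.01949 (2020).
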